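\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}

\title{\bf Loss Bounds for Universal Prediction with Arbitrary Memory:\\
Two Environments Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision maker who replaces the unknown distribution $\mu$ of a data
sequence by a Bayes mixture $\xi$ loses little, provided that each action
affects only the loss of its own round. Hutter proved this in 2001 and asked
whether the scheme or the bounds survive when the loss depends on earlier
actions. We answer the question for every loss function on a finite horizon.
If any method at all has excess loss at most $s\sqrt{\ln(1/w_\mu)}$ on all
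weighted classes of \emph{two} environments, then the plain Bayes scheme has
excess loss at most $s\sqrt{12H_n}$ on \emph{every} class. Here $w_\mu$ is the
weight of $\mu$ and $H_n\le\ln(1/w_\mu)$ is the relative entropy of $\mu$ and
$\xi$. The small-loss bound transfers as well, with an unavoidable logarithmic
term. For other losses the Bayes scheme can fail badly. We construct from
$\xi$ a randomized scheme that attains the minimax order for every loss and
all weights simultaneously. Its excess loss is $O(\Delta(1+H_n))$, where
$\Delta$ is the minimax excess loss for two environments. A third condition,
on two policies, determines when a deterministic scheme suffices. Finally, it
is undecidable whether a finite-state loss obeys a $\sqrt{nH_n}$ bound or
forces linear excess loss.
\end{abstract}

\section{Introduction}

\subsection{Actions with Lasting Effects}
Forecasts are made in order to act, and many actions outlast the round in
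which they are taken. A trade changes the cost of the next trade. An order
fills a warehouse. Insurance that was declined cannot be bought after the
fire. In such problems the data may well be independent of what we do, while
the loss depends on all earlier actions. If the distribution $\mu$ of the data
is known, backward induction gives the best policy. We study the price of not
knowing it.

\subsection{Universal Sequence Prediction}
Following Solomonoff \cite{Sol78}, one replaces $\mu$ by a mixture $\xi$ of
candidates in which $\mu$ has weight $w_\mu$, and uses the policy
$\Lambda_\xi$ that would be optimal if $\xi$ were true. Suppose that the loss
of each round lies in $[0,1]$ and does not depend on past actions. Hutter
\cite{Hut01} proved that the expected total loss of $\Lambda_\xi$ then exceeds
the optimal informed loss $L_\mu$ by at most
\begin{equation}\label{hutter}
 H_n+\sqrt{4L_\mu H_n+H_n^2},
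\end{equation}
where $H_n\le\ln(1/w_\mu)$ is the relative entropy. See \cite{MF98,Hut03} for
related bounds and \cite{FMZ26} for bounds in probability. The proof compares
the two policies round by round. This is no longer possible when the loss
depends on past actions, and \cite[Section 5.3]{Hut01} asks whether the scheme
or the bounds extend to that case.

The positive results we know of assume structure, such as bounded memory
\cite{MOSW02}, a bounded cost of changing state \cite{BB00,DM19}, or repeated
episodes with Markov inputs \cite{LCSD26}. They also use schemes other than
$\Lambda_\xi$. Without structure, we know of two bounds for $\Lambda_\xi$.
Pinsker's inequality gives order $n\sqrt{H_n}$ over $n$ rounds, which says
nothing unless $H_n$ is small (see \cite{Suw26} for recent bounds of this
type). And $\Lambda_\xi$ inherits a uniform guarantee from any other policy at
the price of a factor $1/w_\mu$ \cite{Hut02}, which is exponentially worse
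than the dependence in (\ref{hutter}).

No useful bound holds for all losses, since the first action may be a blind
guess that decides everything. The problem is therefore to determine which
losses admit a bound, how good it can be, and which scheme attains it.

\subsection{Contents}
We show that the answers are governed by problems with only two environments.
No assumption is made on the memory of the loss or on the dependence in the
data.

{\bf Section \ref{secSetup}} defines policies, losses and mixtures, and says
what it means for a bound to hold for pairs.

{\bf Section \ref{secBayes}} shows that the scheme generalizes whenever the
bounds do. By Theorem \ref{thSqrt}, a square-root bound attained on pairs by
any method is attained by $\Lambda_\xi$ on all classes, up to a factor
$\sqrt{12}$. Theorem \ref{thGen} treats general concave bounds, including
(\ref{hutter}).

{\bf Section \ref{secAll}} drops the hypothesis. Theorem \ref{thOpt} gives,
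for every loss, a scheme built from $\xi$ with an optimal loss bound. Theorem
\ref{thDet} says when a bound linear in $H_n$ can be had without
randomization.

{\bf Section \ref{secGames}} applies the results to games of chance and
separates the Bayes scheme, deterministic schemes and randomized schemes by
examples. Theorem \ref{thUndec} shows that no computable criterion can replace
the conditions on pairs.

{\bf Section \ref{secOut}} discusses more general settings, the relation to
expert advice, and what remains open.

\section{Setup}\label{secSetup}

\subsection{Strings, Policies and Losses}
Fix a horizon $n$, a finite alphabet $\X$ and a finite action set $\Y$. Write
$x=x_{1:n}\in\X^n$ and $x_{<t}=x_1\dots x_{t-1}$. An \emph{environment} is any
probability distribution on $\X^n$. A \emph{loss} is any function
$\ell:\X^n\times\Y^n\to[0,\ell_{\max}]$, to be read as the total over all
rounds.

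A deterministic policy $\pi$ chooses $y_t$ as a function of $x_{<t}$, and
$\ell_\pi(x)$ denotes its loss on $x$. A randomized policy $\sigma$ is a
distribution on the finite set of deterministic policies, and
$\ell_\sigma(x)=\E_{\pi\sim\sigma}\ell_\pi(x)$. For an environment $\rho$ put
\[
 L_\rho:=\min_\pi\E_\rho\ell_\pi,\qquad
 R_\rho(\sigma):=\E_\rho\ell_\sigma-L_\rho\ \ge0 .
\]
We call $R_\rho$ the \emph{excess loss}. The scheme $\Lambda_\rho$ is any
deterministic policy attaining $L_\rho$. Ties may be broken arbitrarily.

\subsection{Mixtures and Relative Entropy}
For a countable class $M$ with positive weights of sum one, let
$\xi=\sum_{\nu\in M}w_\nu\nu$. Each $\mu\in M$ satisfies $\xi\ge w_\mu\mu$,
and hence
\[
 H_n:=\E_\mu\ln\frac{\mu(x)}{\xi(x)}\ \le\ \ln\frac1{w_\mu}=:d_\mu .
\]
The theorems hold for any two distributions $\mu,\xi$ with $H_n<\infty$. They
therefore cover continuous mixtures, and environments outside $M$. A
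semimeasure such as Solomonoff's is first normalized on $\X^n$, which
preserves $\xi\ge w_\mu\mu$.

We use von Neumann's minimax theorem and the change of measure inequality
\begin{equation}\label{dv}
 \E_\mu f\ \le\ H_n+\ln\E_\xi e^{f}.
\end{equation}
The latter follows from Jensen's inequality, and is an equality for
$\mu\propto\xi e^f$. We write $z^+=\max(z,0)$.

\subsection{Bounds for Pairs}
Let $\phi(d,L)\ge0$ be nondecreasing in $d\ge0$ and $L\ge0$. We say that
$\phi$ \emph{holds for pairs} if, for all environments $\mu,\nu$ and all
$0<w<1$, some randomized policy $\sigma$ satisfies
\begin{equation}\label{pair}
 R_\mu(\sigma)\le\phi\Big(\ln\frac1w,\,L_\mu\Big)
 \quad\mbox{and}\quad
 R_\nu(\sigma)\le\phi\Big(\ln\frac1{1-w},\,L_\nu\Big).
\end{equation}
The policy may be tailored to $\mu$, $\nu$ and $w$. Any theorem that bounds
the excess loss of some scheme by $\phi(d_\mu,L_\mu)$ on all weighted classes
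contains (\ref{pair}) as the case $|M|=2$.

\section{Loss Bounds for the Bayes Scheme}\label{secBayes}

\subsection{Square-Root Bounds}
For losses without memory, (\ref{hutter}) gives an excess loss of order
$\sqrt{nH_n}$. We begin with bounds of this shape, for which the necessary
condition (\ref{pair}) turns out to be sufficient.

\begin{theorem}[Two environments suffice]\label{thSqrt}
Let $\ell$ be any loss, let $s>0$, and suppose that $\phi(d,L)=s\sqrt d$ holds
for pairs. Then the following hold for every $\xi$.
\begin{itemize}
\item[(i)] For every environment $\mu$,
\[
 R_\mu(\Lambda_\xi)\ \le\ s\sqrt{12H_n}.
\]
\item[(ii)] For every policy $\pi$ and every $z\ge0$,
\[
 \xi\big(\ell_{\Lambda_\xi}-\ell_\pi\ge z\big)\le e^{-z^2/(12s^2)}.
\]
Hence, if $\xi\ge w_\mu\mu$, then with $\mu$-probability at least $1-\delta$,
\[
 \ell_{\Lambda_\xi}(x)-\ell_{\Lambda_\mu}(x)\le
 s\sqrt{12\big(d_\mu+\ln(1/\delta)\big)} .
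\]
\end{itemize}
Conversely, if $R_\mu(\Lambda_\xi)\le s\sqrt{H_n}$ for all $\mu$ and $\xi$,
then $s\sqrt d$ holds for pairs.
\end{theorem}

Thus, for every loss, the best constant for the Bayes scheme on arbitrary
classes is within a factor $\sqrt{12}<3.5$ of the best constant for any method
on two environments. To prove a loss bound for $\Lambda_\xi$, one need not
analyze $\Lambda_\xi$ or its value function. It is enough to combine two given
policies by any convenient device, as we do in Section \ref{subMem}.

\subsection{Proof of Theorem \ref{thSqrt}}
The converse is immediate from $H_n\le d_\mu$. For the main direction we
regard $\xi$ as a mixture of two of its own conditional distributions.

\begin{lemma}\label{lemEx}
Let $\phi$ hold for pairs. For every policy $\pi$, every event
$A\subseteq\X^n$ with $p:=\xi(A)>0$, and every $0<w<1$,
\[
 \E_\xi\big[(\ell_{\Lambda_\xi}-\ell_\pi)1_A\big]\le
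 p\,\phi\Big(\ln\frac1w,\,\E_\xi[\ell_\pi|A]\Big)
 +(1-p)\,\phi\Big(\ln\frac1{1-w},\,\ell_{\max}\Big).
\]
\end{lemma}

\begin{proof}
For $p=1$ the left side is at most zero. Otherwise let $\alpha=\xi(\cdot|A)$
and $\beta=\xi(\cdot|A^c)$, and take $\sigma$ from (\ref{pair}) for
$\alpha,\beta,w$. Since $\Lambda_\xi$ is optimal for $p\alpha+(1-p)\beta$,
\[
 pR_\alpha(\Lambda_\xi)\le
 pR_\alpha(\Lambda_\xi)+(1-p)R_\beta(\Lambda_\xi)\le
 pR_\alpha(\sigma)+(1-p)R_\beta(\sigma).
\]
The claim follows from $L_\alpha\le\E_\alpha\ell_\pi$, used on both sides, and
from $L_\beta\le\ell_{\max}$.
\end{proof}

The displayed comparison is the one behind the factor $1/w_\mu$ in
\cite{Hut02}. Conditioning on a bad event to obtain concentration is an idea
of Marton \cite{Mar86}. What we gain here is that $w$ need not equal $p$. By
taking $w$ much smaller we make the cost on $A^c$ negligible, and pay only
logarithmically on $A$.

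Rescale so that $s=1$, and put $Z=\ell_{\Lambda_\xi}-\ell_\pi$. Let
\[
 a=\sqrt{\ln\frac1w},\qquad b=\sqrt{\ln\frac1{1-w}},\qquad u=a-b .
\]
The map $w\mapsto u$ is a bijection from $(0,1)$ to $\mathbb R$, so we may
write $b=b(u)$. For $A=\{Z>u\}$ the lemma gives
$\E_\xi[Z1_A]\le pa+(1-p)b=pu+b$, that is,
\begin{equation}\label{stop}
 \E_\xi(Z-u)^+\le b(u)\qquad\mbox{for all }u\in\mathbb R .
\end{equation}
This is also true when $p=0$.

We need two facts about $b$. First, exchanging $w$ and $1-w$ shows that
$b(-u)=b(u)+u$. Second, for $u\ge0$ we have $w\le\frac12$ and $a\ge u$, so
convexity of $-\ln(1-w)$ gives
\[
 b(u)^2\le(2\ln2)\,w=(2\ln2)\,e^{-a^2}\le(2\ln2)\,e^{-u^2}.
\]
For $\lambda>0$ we have
$e^{\lambda z}=\lambda^2\int_{\mathbb R}(z-u)^+e^{\lambda u}du$. Together with
(\ref{stop}) and the two facts, this yields
\begin{align*}
 \E_\xi e^{\lambda Z}
 &\le\lambda^2\int_{\mathbb R}b(u)e^{\lambda u}du
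  =1+\lambda^2\int_{\mathbb R}b(|u|)e^{\lambda u}du\\
 &\le1+\sqrt{4\pi\ln2}\;\lambda^2e^{\lambda^2/2}\ \le\ e^{3\lambda^2}.
\end{align*}
The last step uses $4\pi\ln2<9$, and $1+ye^{y/2}\le e^y$ for $y=3\lambda^2$.

By (\ref{dv}), $\E_\mu Z\le H_n/\lambda+3\lambda$. Taking $\pi=\Lambda_\mu$ and
the infimum over $\lambda$ proves (i). Markov's inequality with $\lambda=z/6$
proves the tail bound in (ii). The last claim of (ii) follows from
$\mu\le\xi/w_\mu$.\qed

\subsection{General Bounds}
The bound (\ref{hutter}) improves when the informed loss is small, and other
losses may call for other powers of $H_n$. Such bounds transfer too.

\begin{theorem}[General transfer]\label{thGen}
Let $\ell$ be any loss. Let $\phi$ be continuous and concave, and let it hold
for pairs. Suppose that $\phi(d,\ell_{\max})\le Cd^\gamma$ for $d\le1$, where
$C,\gamma>0$. Then, for all $\xi$ and $\mu$ and all $0<\eps\le C$,
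\[
 R_\mu(\Lambda_\xi)\ \le\
 \phi\Big(\frac{2H_n+\ln(4C/\eps)}{\gamma}+\ln2,\ L_\mu\Big)+\eps .
\]
In particular, let $\ell_{\max}=n$ and $0<D\le n$, and suppose that
$\phi_D(d,L):=Dd+\sqrt{4DLd+D^2d^2}$ holds for pairs. Then
\begin{equation}\label{first}
 R_\mu(\Lambda_\xi)\ \le\ \phi_D\big(4H_n+\ln(512n/D),\,L_\mu\big)+D .
\end{equation}
\end{theorem}

\begin{proof}
Let $c+\tau d+\eta L$ be an affine majorant of $\phi$. Since $\phi\ge0$, we
have $\tau,\eta\ge0$. Put $\pi=\Lambda_\mu$ and
$Z=\ell_{\Lambda_\xi}-(1+\eta)\ell_\pi$.

For an event $A$ with $\xi(A)=p>0$, choose $w=\frac12(p\eps/C)^{1/\gamma}$.
Then $\ln\frac1{1-w}\le2w\le1$, so the last term in Lemma \ref{lemEx} is at
most $p\eps$. Therefore
\[
 \E_\xi[Z|A]\le c+\tau\Big(\ln2+\frac1\gamma\ln\frac{C}{p\eps}\Big)+\eps .
\]
For $x$ with $\xi(x)>0$, apply this to $A=\{x':Z(x')\ge Z(x)\}$, and call its
probability $U(x)$. We obtain
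\[
 Z(x)\le c+\tau\Big(\ln2+\frac1\gamma\ln\frac{C}{\eps U(x)}\Big)+\eps .
\]
By construction $\xi(U\le t)\le t$ for all $t\in[0,1]$. Hence
$\E_\xi U^{-1/2}\le2$, and (\ref{dv}) gives $\E_\mu\ln(1/U)\le2H_n+\ln4$.
Since $R_\mu(\Lambda_\xi)=\E_\mu Z+\eta L_\mu$, the claim holds with the
majorant in place of $\phi$. A continuous concave function is the infimum of
its affine majorants, so the claim holds for $\phi$.

The function $\phi_D$ is concave, because its square root term is the
geometric mean of $Dd$ and $4L+Dd$. To get (\ref{first}), take
$C=4\sqrt{Dn}$, $\gamma=\frac12$ and $\eps=D$.
\end{proof}

The term $\ln n$ in (\ref{first}) is necessary. Let $n\ge3$, and let the total
loss depend only on the first action and the first symbol:
\begin{center}
\begin{tabular}{|c|c|c|}\hline
 Total loss & $x_1=0$ & $x_1=1$\\\hline
 action I & $n-1$ & $\ln n$\\\hline
 action II & $n$ & $0$\\\hline
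\end{tabular}
\end{center}
We check that $\phi_1$ holds for pairs. Every excess loss is at most $\ln n$.
So if one weight is below $1/n$, we may act optimally for the other
environment. Otherwise both values of $d$ are at least $1/n$, and we play II.
Its excess loss is at most $1$. It is positive only if $x_1=0$ has probability
above $\frac12$, and then $L\ge(n-1)/2$ and $\phi_1(d,L)\ge1$.

Now let $\xi(x_1=1)=1/(2+\ln n)$ and $\mu=\xi(\cdot|x_1=1)$. Then
$\Lambda_\xi$ plays I and has excess loss $\ln n$, although $L_\mu=0$ and
$H_n=\ln(2+\ln n)$.

\section{Loss Bounds for Every Loss}\label{secAll}

\subsection{The Value of Advice}
The hypotheses of Section \ref{secBayes} require that an unlikely environment
can be provided for at almost no cost to a likely one. This can fail in
problems that are otherwise easy. We now remove all hypotheses.

For an integer $k\ge0$ define
\[
 \Delta_k:=\max_{|M|\le2^k}\ \min_\sigma\ \max_{\mu\in M}R_\mu(\sigma),
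 \qquad \Delta:=\Delta_1 .
\]
No scheme can guarantee less than $\Delta_k$ for all environments of weight at
least $2^{-k}$, even if it is designed for the particular class and for this
one value of $k$.

These numbers have a second meaning. Let $S$ be a discrete signal, jointly
distributed with $x$ and shown before the first round. Let $V(S)$ be the least
expected loss with knowledge of $S$, and $V$ the least expected loss without
it. By the minimax theorem,
\begin{equation}\label{mm}
 \min_\sigma\max_jR_{\mu_j}(\sigma)
 =\max_q\Big[L_{\sum_jq_j\mu_j}-\sum_jq_jL_{\mu_j}\Big],
\end{equation}
where $q$ ranges over probability vectors. So $\Delta_k$ is the maximum of
$V-V(S)$ over all joint distributions in which $S$ takes at most $2^k$ values.
It is the most that $k$ bits of advice can be worth. Revealing a signal in two
parts, and applying this description conditionally on the first part, gives
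\begin{equation}\label{sub}
 \Delta_{j+k}\le\Delta_j+\Delta_k,\qquad\mbox{and so}\qquad
 \Delta\le\Delta_k\le k\Delta\quad(k\ge1).
\end{equation}
Put $F(B):=B+2\Delta\log_2(1+B/\Delta)+10\Delta$, with $F(B):=B$ if
$\Delta=0$.

\begin{theorem}[Optimal loss bound]\label{thOpt}
For every loss and every $\xi$ there is a randomized policy $\Gamma_\xi$ such
that the following hold simultaneously for all environments $\mu$.
\begin{itemize}
\item[(i)] If $\xi\ge2^{-k}\mu$ for an integer $k\ge1$, then
\[
 R_\mu(\Gamma_\xi)\ \le\ F(\Delta_k)\ \le\ 13\,\Delta_k .
\]
\item[(ii)] With $h=\lceil H_n/\ln2\rceil+2$,
\[
 R_\mu(\Gamma_\xi)\ \le\ F\big(\min\{2\Delta_h,\,h\Delta\}\big)
 \ =\ O\big(\Delta\,(1+H_n)\big),
\]
where the implied constant is absolute.
\end{itemize}
\end{theorem}

Bound (i) is always optimal up to a constant factor. The factor tends to one
as $\Delta_k/\Delta\to\infty$. The policy depends only on $\xi$ and the loss.
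It is not told $k$, or how $\xi$ was composed, and it serves the whole
continuum of environments dominated by $2^k\xi$. In this minimax sense, passing
from a class to its mixture discards nothing of use, whatever the loss.

The linear growth in (ii) cannot be improved in general. Let the only decision
be the advance choice of a complete binary prefix code for $\X^n$, and let the
loss be the length of the codeword of $x$. Two codes can be joined by one
leading bit, so $\Delta\le1$. But $\Delta_k\ge k-1$ whenever $2^k\le|\X|^n$, as
a class of $2^k$ point masses shows.

\subsection{Proof of Theorem \ref{thOpt}}
We replace knowledge of $\mu$ by a short message, and bound the value of that
message. Let $\psi(z)=z+2\log_2z+1$. On $[1,\infty)$ this function is
increasing and concave, with slope below $4$.

\begin{lemma}\label{lemInt}
Let $\Delta>0$, let $I$ be a signal with values in $\{1,2,\dots\}$, and let
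$\kappa=\lceil\log_2I\rceil$. Then
\[
 V-V(I)\le\Delta\,\E\,\psi(1+\Delta_\kappa/\Delta).
\]
\end{lemma}

\begin{proof}
Let $J=1+\lfloor\Delta_\kappa/\Delta\rfloor$. This is a bounded function of
$I$. Encode it by the Elias prefix code \cite{Eli75}, whose codewords have
length at most $2\log_2J+1$, and reveal the bits one at a time. The $i$th bit
lowers the optimal expected loss by at most $\Delta$ times the probability
that the codeword has an $i$th bit. Hence
\[
 V-V(J)\le\Delta\,\E(2\log_2J+1).
\]
Now condition on $J=j$. Every possible value $i$ of $I$ has
$\Delta_{\lceil\log_2i\rceil}\le j\Delta$, so the signal $\min(I,i)$ is worth
at most $j\Delta$. Take the largest possible $i$, or let $i\to\infty$ and use
that $\ell$ is bounded. This shows that $I$ is worth at most $j\Delta$. So
$V(J)-V(I)\le\Delta\,\E J$. Adding the two bounds proves the lemma.
\end{proof}

{\bf Reduction to a finite class.} For $\mu$ absolutely continuous with
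respect to $\xi$, put
\[
 k(\mu,x)=\Big\lceil\log_2\max\Big\{1,\frac{\mu(x)}{\xi(x)}\Big\}\Big\rceil,
 \qquad B_\mu=\E_\mu\Delta_{k(\mu,x)} .
\]
We show that some $\sigma$ has $R_\mu(\sigma)\le F(B_\mu)$ for all such $\mu$,
and let $\Gamma_\xi$ be this $\sigma$. Each constraint defines a closed subset
of the compact set of randomized policies. So it suffices to satisfy the
constraints of finitely many environments $\mu_1,\dots,\mu_m$. If $\Delta=0$,
this is possible by (\ref{sub}). Let $\Delta>0$. By the minimax theorem, as in
(\ref{mm}), it suffices to prove for every probability vector $q$ that
\begin{equation}\label{goal}
 L_\nu-\sum_aq_aL_{\mu_a}\le\sum_aq_aF(B_{\mu_a}),
 \qquad\mbox{where }\nu=\sum_aq_a\mu_a .
\end{equation}

{\bf The message.} We use the Poisson functional representation of Li and El
Gamal \cite{LE18}, and include its short proof. Let $T_1<T_2<\dots$ be a
Poisson process of rate one, and let $a_1,a_2,\dots$ be independent marks with
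distribution $q$. Call the marked process the codebook. Independently draw
$x\sim\nu$, and set
\[
 f(a,x)=\frac{\mu_a(x)}{\nu(x)},\qquad
 I=\arg\min_i\frac{T_i}{f(a_i,x)} .
\]
Fix $x$. The rescaled points $T_i/f(a_i,x)$ with mark $a$ form a Poisson
process of rate $q_af(a,x)$, independently for different $a$. These rates sum
to one. So $a_I$ equals $a$ with probability $q_af(a,x)$, and it is independent
of the minimum $T^*$, which is exponential with mean one.

Given $(T^*,a_I)$, the other points of the codebook form a Poisson process
with the original intensity, restricted to $\{(t,a):t>T^*f(a,x)\}$. The
expected number of them before $T_I=T^*f(a_I,x)$ is at most $T_I$. We conclude
that
\begin{equation}\label{pfr}
 \Prob(a_I=a,\,x)=q_a\mu_a(x),\qquad \E[I\,|\,a_I,x]\le1+f(a_I,x).
\end{equation}

{\bf Its value.} Given the codebook, $x$ still has distribution $\nu$, and
someone who is told $I$ can follow $\Lambda_{\mu_{a_I}}$. By (\ref{pfr}) this
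costs $\sum_aq_aL_{\mu_a}$ on average. Apply Lemma \ref{lemInt} conditionally
on the codebook, and average:
\begin{equation}\label{value}
 L_\nu-\sum_aq_aL_{\mu_a}\le\Delta\,\E\,\psi(1+\Delta_\kappa/\Delta).
\end{equation}
Write $k=k(\mu_{a_I},x)$ and $W=I/2^k$. By (\ref{pfr}) and the definition of
$k$,
\[
 \E W\le\E\,2^{-k}+\E\big[2^{-k}f(a_I,x)\big]
 \le1+\E_\nu\frac{\xi(x)}{\nu(x)}\le2 .
\]
We have $\kappa\le k+\lceil(\log_2W)^+\rceil$ and
$\lceil(\log_2W)^+\rceil\le W$. So (\ref{sub}) gives
$\Delta_\kappa\le\Delta_k+W\Delta$. By the slope bound on $\psi$, and Jensen's
inequality given $a_I$, the right side of (\ref{value}) is at most
\[
 \Delta\,\E\,\psi(1+\Delta_k/\Delta)+8\Delta
 \le\sum_aq_a\big[\Delta\,\psi(1+B_{\mu_a}/\Delta)+8\Delta\big]
 =\sum_aq_aF(B_{\mu_a}).
\]
This proves (\ref{goal}).

{\bf The two bounds.} Now let $k\ge1$ be a fixed integer. If
$\xi\ge2^{-k}\mu$, then $B_\mu\le\Delta_k$. Also $F(B)\le13B$ for
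$B\ge\Delta$. This gives (i).

For (ii), the inequality $\ln z\le z/e$ gives
$\E_\mu(\ln\frac\mu\xi)^+\le H_n+1/e$. Hence $\E_\mu k(\mu,x)\le h$. By
(\ref{sub}), every integer $j\ge0$ satisfies $\Delta_j\le j\Delta$ and
$\Delta_j\le(1+j/h)\Delta_h$. Therefore
$B_\mu\le\min\{h\Delta,\,2\Delta_h\}$.\qed

\subsection{Deterministic Schemes}
Unlike $\Lambda_\xi$, the scheme $\Gamma_\xi$ tosses coins. We will see that it
sometimes has to. Say that policies \emph{merge at scale} $\theta>0$ if, for
any two deterministic policies $\pi_1,\pi_2$, some randomized policy $\sigma$
satisfies
\begin{equation}\label{merge}
 \E_{\pi\sim\sigma}\exp\frac{\ell_\pi(x)-
 \min\{\ell_{\pi_1}(x),\ell_{\pi_2}(x)\}}{\theta}\le2
 \qquad\mbox{for all }x .
\end{equation}
This asks that the regret to the better of two policies have an exponential
tail with respect to the coins.

\begin{theorem}[Deterministic schemes]\label{thDet}
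Let $\ell$ be any loss.
\begin{itemize}
\item[(i)] If policies merge at scale $\theta$, then for every $\xi$ some
deterministic policy $\pi$ has $R_\mu(\pi)\le4\theta(1+H_n)$ for all $\mu$.
\item[(ii)] If for every $\xi$ some deterministic policy $\pi$ has
$R_\mu(\pi)\le\theta(1+H_n)$ for all $\mu$, then policies merge at scale
$3\theta$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Put $\lambda=1/(2\theta)$. We treat the policies as stocks and form the
log-optimal portfolio \cite{BeC88}. That is, we choose a distribution $Q$ on
deterministic policies that minimizes $\E_\xi g$, where
\[
 g(x)=-\frac1\lambda\ln\sum_{\pi'} Q(\pi')e^{-\lambda\ell_{\pi'}(x)} .
\]
Differentiating in the direction of a point mass shows that
\begin{equation}\label{kelly}
 \E_\xi e^{\lambda(g-\ell_{\pi'})}\le1\qquad\mbox{for every }\pi' .
\end{equation}

Draw $\pi_1,\pi_2,\dots$ independently from $Q$. Place each of the finitely
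many policies that occur at the Elias codeword of its first index. Work from
the leaves of this finite tree to the root. At a node with two children, draw
a policy from the merge (\ref{merge}) of theirs. At a node with one child,
copy it. Let $\pi$ be the policy at the root.

Each level costs at most a factor two. So, given the sample,
$\E e^{\ell_\pi(x)/\theta}\le2i^2e^{\ell_{\pi_i}(x)/\theta}$ for all $i$ and
$x$. By Jensen's inequality, still given the sample,
\[
 \E\,e^{\lambda(\ell_\pi(x)-g(x))}\le\sqrt2\,\inf_i\frac{i}{Y_i},
 \qquad Y_i:=e^{\lambda(g(x)-\ell_{\pi_i}(x))}.
\]
For fixed $x$ the $Y_i$ are i.i.d.\ with mean one. Hence, for $z>0$,
\[
 \Prob\Big(\inf_i\frac i{Y_i}>z\Big)\le\prod_i\Prob(zY_1<i)
 \le\exp\big(-\E\lfloor zY_1\rfloor\big)\le e^{1-z},
\]
and the infimum has mean at most $2$. Averaging also over $x\sim\xi$, we find
one deterministic $\pi$ with $\E_\xi e^{\lambda(\ell_\pi-g)}\le2\sqrt2$. Apply
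(\ref{dv}) to this inequality, and to (\ref{kelly}) with $\pi'=\Lambda_\mu$.
The sum of the two results is
\[
 R_\mu(\pi)\le\frac{2H_n+\ln(2\sqrt2)}\lambda=\theta\,(4H_n+3\ln2).
\]

(ii) Fix $\pi_1,\pi_2$ and $\xi$, and let $\pi$ be the given policy. For
$i=1,2$ put $f_i=(\ell_\pi-\ell_{\pi_i})/\theta$ and take
$\mu\propto\xi e^{f_i}$. The equality case of (\ref{dv}) gives
\[
 \ln\E_\xi e^{f_i}=\E_\mu f_i-H_n\le R_\mu(\pi)/\theta-H_n\le1 .
\]
Hence $\E_\xi e^{\max(f_1,f_2)/3}\le(2e)^{1/3}<2$. Such a $\pi$ exists for
every $\xi$. The minimax theorem now gives (\ref{merge}) at scale $3\theta$.
\end{proof}

\section{Application to Games of Chance}\label{secGames}

\subsection{Finite Memory and the Time to Win}\label{subMem}
We first illustrate how the hypothesis of Theorem \ref{thSqrt} is checked. Let
$\ell=\sum_tl_t$, where $l_t\in[0,1]$ depends on $x_{1:t}$ and on
$y_{t-m},\dots,y_t$. Examples are bets with a fee for changing one's position,
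and bets that are settled $m$ rounds late. Algorithms that favor one of two
experts are well known \cite{EKMW08,Koo13}, also with switching costs
\cite{DM19}. We include a short version of this idea for completeness.

\begin{lemma}\label{lemMem}
For such a loss, $4\sqrt{(m+1)nd}$ holds for pairs.
\end{lemma}

\begin{proof}
By symmetry let $w\le\frac12$, so that $d':=\ln\frac1{1-w}\le d:=\ln\frac1w$.
Let $g_t\in[-1,1]$ be the loss of $\Lambda_\nu$ minus the loss of
$\Lambda_\mu$ in round $t$. Put
\[
 \eta=\sqrt{\frac{d}{4(m+1)n}},\qquad c=4(m+1)\eta .
\]
If $c>1$, the claimed bound for $\mu$ exceeds $n$, and $\Lambda_\nu$ will do.
Otherwise set
\[
 z_t=\eta(g_t-c),\qquad \Phi_t=1-w+we^{z_1+\dots+z_t},\qquad
 q_t=1-\frac{1-w}{\Phi_{t-1}} .
\]
Draw one uniform $U\in[0,1]$. In round $t$ copy $\Lambda_\mu$ if $U<q_t$, and
$\Lambda_\nu$ otherwise. Since $|z_t|\le2\eta\le\frac12$,
\[
 |q_{t+1}-q_t|\le q_t|e^{z_t}-1|\le4\eta q_t,\qquad
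 \ln\frac{\Phi_t}{\Phi_{t-1}}\le q_t(z_t+z_t^2)\le\eta q_t(g_t-4m\eta).
\]
A switch after round $t$ has probability $|q_{t+1}-q_t|$ and costs at most
$m$. So, on every $x$, the expected saving relative to $\Lambda_\nu$ is at
least
\[
 \sum_tq_t(g_t-4m\eta)\ge\frac{\ln\Phi_n}\eta\ge
 \max\Big\{-\frac{d'}\eta,\ \sum_tg_t-cn-\frac d\eta\Big\}.
\]
Thus $R_\nu\le d'/\eta\le2\sqrt{(m+1)nd'}$ and
$R_\mu\le cn+d/\eta=4\sqrt{(m+1)nd}$.
\end{proof}

Theorem \ref{thSqrt} now gives $R_\mu(\Lambda_\xi)\le\sqrt{192(m+1)nH_n}$. Let
the profit of a round be a constant minus its loss, and let the informed
scheme have expected profit $n\bar p>0$. Then the Bayes scheme for horizon $n$
has positive expected profit whenever
\[
 n>192\,(m+1)\,d_\mu/\bar p^{\,2}.
\]
For $m=0$ this is the time to win of \cite{Hut01}, up to the constant. For an
arbitrary game, Theorem \ref{thOpt} shows that $\Gamma_\xi$ wins whenever
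$n\bar p>F(\Delta_k)$, where $k\ge1$ and $w_\mu\ge2^{-k}$.

\subsection{Irreversible Decisions}
Two games show that the three kinds of schemes have different power.

{\bf Insurance.} In the first round one may buy insurance at total cost $1$.
If one does not and $x_1=1$, then one loses $1$ in every round. Always buying
is deterministic and has excess loss at most $1$ in every environment. But let
$x_1=1$ be certain under $\mu$ and impossible in the rest of the class, and
let $w_\mu=1/(2n)$. Then $\Lambda_\xi$ does not buy. Its excess loss is $n-1$,
although $d_\mu=\ln2n$.

{\bf Crossing a road.} Fix $j\ge1$, and let $x_t=1$ mean that a car passes in
round $t$. A walker may wait or cross. Crossing takes her home if $x_t=0$, and
injures her for good if $x_t=1$. If she waits through $j$ consecutive cars,
the traffic jams and she gets home safely. She loses $1$ for each round at the
end of which she is not home. We claim that, for all $k\ge1$,
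\begin{equation}\label{road}
 \big(\tfrac14-o(1)\big)\,n^{j/(j+1)}\le\Delta\le\Delta_k\le(j+1)\,n^{j/(j+1)} .
\end{equation}

Put $\eps=n^{-1/(j+1)}$ and $N=\eps n=\eps^{-j}$. In any environment $\rho$,
let her cross as soon as the conditional probability of a car is at most
$\eps$. She is injured with probability at most $\eps$. Each block of $j$
rounds ends her wait with conditional probability at least $\eps^j$. So
$L_\rho\le\eps n+j\eps^{-j}=(j+1)N$, and (\ref{mm}) gives the upper bound.

For the lower bound, let cars be independent with probability $\eps$, and put
$r=\lfloor N/2\rfloor$. A jam occurs within $r$ rounds with probability at most
$r\eps^j\le\frac12$. Otherwise she either crosses within $r$ rounds, at
expected cost at least $\eps(n-r)\ge r$, or waits $r$ rounds. So $V\ge r/2$.
If she is told $x_1$, she crosses at once when $x_1=0$. Hence
$V(x_1)\le\eps(j+1)N=o(N)$, which proves (\ref{road}).

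Thus $\Gamma_\xi$ has sublinear excess loss, and every exponent $j/(j+1)$
occurs for a finite-state game. Deterministic schemes fail. Take the $n$
sequences with exactly one car, with equal weights. The informed loss is at
most $1$. A deterministic policy that crosses an empty road in round $t$ is
hit on the sequence with a car at $t$. One that never crosses an empty road
loses at least $n-1$ on the sequence with a car at $n$. In both cases the
excess loss is at least $n-2$, although $d_\mu=\ln n$.

\subsection{Finite-State Games}
A \emph{finite-state game} has finitely many states, one of them initial. In
each round the state, the action and the symbol determine the next state and a
loss in $\{0,\frac12,1\}$. One might hope to read off from this finite
description whether a loss bound holds. That is impossible.

\begin{theorem}[No computable criterion]\label{thUndec}
No algorithm decides which of the following holds for a given finite-state
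game, even under the promise that one of them does.
\begin{itemize}
\item[(a)] $R_\mu(\Lambda_\xi)\le14\sqrt{nH_n}$ for all $n$, $\xi$ and $\mu$.
\item[(b)] $\Delta=\Omega(n)$, so that every scheme has linear excess loss on
some class of two environments.
\end{itemize}
\end{theorem}

\begin{proof}
Consider probabilistic finite automata with one initial state and with
transition probabilities in $\{0,\frac12,1\}$. It is undecidable whether such
an automaton accepts some word with probability greater than $\frac12$
\cite{Paz71,Rot24}. Write its transitions as a deterministic function of the
state, the letter and a fair bit.

We build a game with actions $\{0,1\}$. Its symbols are pairs $(a,b)$ of a
letter and a bit, and two reset symbols $\#$ and $*$. Round one has loss zero
and ignores its symbol. Its action chooses irrevocably between \emph{idling}
and \emph{playing}. Idling costs $\frac12$ in each later round. Playing starts
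the automaton and continues as follows.
\begin{itemize}
\item On $(a,b)$ the loss is $\frac12$. The automaton reads $a$, using the bit
$b\oplus y_t$.
\item On $\#$ the loss is $1$ if the automaton is in an accepting state, and
$0$ otherwise. The automaton is reset.
\item On $*$ the loss is $0$, and the automaton is reset.
\end{itemize}

Suppose that a word $u$ is accepted with probability $\frac12+\eps>\frac12$.
After round one, let $\mu$ repeat $u\#$ with independent fair bits $b$, and let
$\nu$ repeat $*$. Under $\mu$ the bits $b\oplus y_t$ are independent and fair
for every policy. So playing costs $\eps\lfloor(n-1)/(|u|+1)\rfloor$ more than
idling. Under $\nu$, idling costs $(n-1)/2$ more than playing. The choice is
made before any data are seen, so (b) holds.

Suppose that there is no such word. Then, on every $x$, playing with fair
random actions costs no more in expectation than idling. So every environment
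has an optimal deterministic policy that plays. Any two playing policies are
in the same state after each reset, and one can switch between them there at
no cost. Cut time into episodes that end at the resets. There are at most $n$
episodes, and in each the two losses differ by at most $1$. The proof of Lemma
\ref{lemMem} applies to two optimal playing policies, with $m=0$ and with
episodes in place of rounds. Hence $4\sqrt{nd}$ holds for pairs, and Theorem
\ref{thSqrt} gives (a).
\end{proof}

\subsection{Information-Theoretic Interpretation}
Hutter \cite{Hut01} explained the time to win heuristically as the time needed
to receive a description of $\mu$, and asked for a rigorous account. The proof
of Theorem \ref{thOpt} gives one version that is valid for all games. For the
purpose of acting, knowledge of $\mu$ can be replaced by a message of about
$H_n/\ln2$ bits. The excess loss is essentially at most the value of such a
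message, and in the worst case this value cannot be avoided. For log-optimal
investment, Barron and Cover \cite{BaC88} showed that a bit of information is
worth at most one doubling of wealth. For a general game, $\Delta$ takes the
place of the doubling.

\section{Outlook}\label{secOut}

\subsection{Partial Observation and Active Systems}
Sections \ref{secBayes} and \ref{secAll} use only the finite matrix
$\ell_\pi(x)$. They remain valid if symbols are delayed or hidden, or if the
set of deterministic policies is restricted. They even remain valid if $x$
ranges over a finite set of deterministic environments that react to the
actions. In that case the hypothesis of Theorem \ref{thSqrt} is restrictive,
since testing an unlikely environment usually has a fixed cost. We make no
claim of small excess loss for problems that require exploration.

\subsection{Prediction with Expert Advice}
Hutter observed that (\ref{hutter}) resembles the bounds for weighted majority
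algorithms. For square-root bounds the resemblance can be made precise for any
loss. Let $s\sqrt d$ hold for pairs, and let $\pi_i$ be experts with weights
$w_i$ of sum one. By Theorem \ref{thSqrt}(ii), for every $\xi$ the policy
$\pi=\Lambda_\xi$ satisfies
\[
 \E_\xi\sum_iw_i\exp\frac{\big((\ell_\pi-\ell_{\pi_i})^+\big)^2}{24s^2}\le2 .
\]
By the minimax theorem, some randomized policy satisfies the same inequality
on every fixed $x$, with the expectation taken over its coins. With
probability at least $1-\delta$, its regret to every $\pi_i$ is then at most
$s\sqrt{24\ln(2/(w_i\delta))}$.

Explicit high-probability algorithms for switching costs are given in
\cite{AT18}. The relation between exponential moment conditions and expert
bounds is studied in \cite{vE15}. The value of advice is a central topic in
online computation, where Mikkelsen \cite{Mik16} compares sublinear advice
with randomization for repeatable problems. The results above need no
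repeatability, and they bound the loss in terms of the relative entropy to a
given $\xi$.

\subsection{Miscellaneous}
Our schemes know the horizon, and we have not considered running time. It
would be useful to approximate $\Gamma_\xi$ from samples of $\xi$ and a
planner. Optimality has been meant in the worst case over classes, and
particular classes may allow better bounds. Finally, (\ref{road}) raises the
question of which growth rates of $\Delta$ occur in finite-state games. We do
not know whether $\Delta=o(n)$ implies $\Delta=O(n^{1-\eps})$ for some
$\eps>0$.

\section{Summary}
We have studied universal prediction when the loss depends arbitrarily on past
actions. If any method attains a square-root loss bound on all weighted pairs
of environments, then the Bayes scheme attains it on every class, in terms of
the relative entropy and up to an absolute constant. Small-loss bounds
transfer with a necessary logarithmic term. For every loss, a randomized
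scheme built from the same mixture attains the minimax order, and its excess
loss per bit of relative entropy is at most of the order of the minimax excess
loss for two environments. Deterministic schemes with a bound linear in the
relative entropy correspond to merging two policies with exponential tails.
Whether a given finite-state game admits a sublinear bound is undecidable.

\end{document}
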